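# A CONVERGENCE THRESHOLD FOR ITERATIVE RANKING-AND-SELECTION WITH NORMAL OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The nested partitions method with Rinott's procedure is known to converge to a global optimum given normal observations, an indifference zone, and a correct selection probability $P^*\ge 1/2$. Keeping the first two assumptions, we prove that it converges on every problem if and only if Rinott's constant $h$ reaches a critical value. For $M\ge100$ subregions and $n_0\ge10$ first-stage observations, the condition is exactly $T(h)^M\ge 1/(M+1)$, where $T$ is Student's distribution function with $n_0-1$ degrees of freedom. In this range $P^*=1/(M+1)$, the success rate of a blind guess, is enough. For all $M,n_0\ge2$ we bound the critical value and show that $P^*\ge2/5$ is enough.

## 1 INTRODUCTION

When a simulated system has too many configurations to evaluate, a search must decide both where to sample and how carefully to compare what it finds. The *nested partitions* (NP) method (Shi and Ólafsson 2000a, 2000b) moves through a tree of subsets of the feasible region. Like the method of Andradóttir (1995), its stochastic version reports the most frequently visited solution. Ólafsson (1999) let each move be decided by the two-stage procedure of Rinott (1978). His main theorem gives almost sure convergence under normality and an indifference zone when $P^*\ge1/2$, a bound that he describes as needed for the guarantee. The two-stage method was developed further by Ólafsson and Gopinath (2000), Kim and Ólafsson (2002), and Ólafsson (2004). We know of no earlier convergence guarantee for this algorithm with $P^*<1/2$. Pichitlamken and Nelson (2003) obtain convergence under mild conditions for a different NP algorithm, which reports the solution with the best accumulated sample mean.

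Here we leave the algorithm unchanged and replace the bound of one half by a necessary and sufficient condition within the normal model. The condition has a closed form when $M\ge100$ and $n_0\ge10$. For fixed $n_0\ge10$, the smallest adequate $P^*$ is then asymptotic to $1/M$.

What matters is whether the correct move is more likely than each single wrong move. It is known that under unequal variances the best mean need not be the most likely winner. Yang and Zhang (2026) give examples, and Zhang, Miao, and Mao (2026) find limiting winning probabilities for centered normal groups. Jacobovic and Zuk (2017) study the growth of Rinott's constant at a fixed selection probability. Our task is to find the worst case over all variances, taking the random and rounded sample sizes into account.

Section 2 describes the algorithm. Section 3 establishes the threshold and shows that a change of weights removes it. Section 4 summarizes the results and their limits.

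## 2 ALGORITHM DESCRIPTION

We consider the problem
$$\min_{\theta\in\Theta}f(\theta),\tag{1}$$
where $\Theta$ is finite, $|\Theta|\ge2$, and $f$ can only be estimated by simulation. We assume a unique minimizer $\theta_{opt}$ and write $\sigma_{opt}=\{\theta_{opt}\}$.

### 2.1 The NP Framework

Fix $M\ge2$. The set $\Theta$ is split into at least two and at most $M$ subregions, and the splitting is repeated until only singletons remain. The resulting *valid regions* form a tree with root $\Theta$. They are the states $\sigma(k)$ of the search, which starts at $\sigma(0)=\Theta$.

**Definition 1** *The* competing regions *in state $\sigma$ are the subregions of $\sigma$ and, unless it is empty, the surrounding region $\Theta\setminus\sigma$. A singleton counts as its own only subregion. The competing region that contains $\theta_{opt}$ is called* correct.

**Definition 2** *Let $\hat\sigma_{opt}(k)$ be a singleton with the most visits up to iteration $k$. The algorithm* converges *if, with probability one, $\hat\sigma_{opt}(k)=\sigma_{opt}$ for all large $k$.*

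### 2.2 Two-Stage Selection

An *observation* from a region is one independent estimate of its performance. In Ólafsson (1999) it is the best simulated value among a fixed number of randomly drawn points. The parameters $n_0\ge2$, $\epsilon>0$ and $h>0$ are the same in every iteration.

#### 2.2.1 Algorithm NP/Rinott

**Step 1.** Take $n_0$ observations from each competing region $j$ of $\sigma(k)$, and compute their sample variance $S_j^2$.

**Step 2.** Bring the number of observations from region $j$ up to
$$N_j=\max\{n_0+1,\lceil h^2S_j^2/\epsilon^2\rceil\}.\tag{2}$$

**Step 3.** Select the region whose $N_j$ observations have the smallest mean $\bar X_j$.

**Step 4.** If a subregion is selected, let it be $\sigma(k+1)$. Otherwise let $\sigma(k+1)$ be the parent of $\sigma(k)$. Update the visit counts and repeat.

To relate $h$ to $P^*$, let $\nu=n_0-1$ and $W=(\chi^2_\nu/\nu)^{-1/2}$. If $Z$ is an independent standard normal variable, with distribution function $\Phi$, then $WZ$ has Student's distribution function $T$ and density $t$. Define
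$$\kappa_h(w)=E\,\Phi\!\left(\frac{h}{\sqrt{W^2+w^2}}\right),\qquad \rho(h)=E[\kappa_h(W)],\qquad P^*(h)=E[\kappa_h(W)^M].\tag{3}$$
Rinott's constant for $M+1$ systems solves $P^*(h)=P^*$. Rinott also proposed the more conservative calibration $\rho(h)^M=P^*$. Theorems 2 and 3 below are stated in terms of $h$, so they cover both.

## 3 CONVERGENCE ANALYSIS

The states form a Markov chain, with transition probabilities $P(\cdot,\cdot)$. We begin with a criterion that needs no distributional assumption. It is a local form of the reversibility argument of Shi and Ólafsson (2000b) and Ólafsson (1999).

**Theorem 1** *Suppose that the chain is irreducible. Suppose also that the correct region is selected with probability greater than $1/2$ in each singleton state, and at least as often as any other competing region in each remaining state. Then the algorithm converges.*

**Proof:** The chain moves on a tree, so its stationary distribution $\pi$ satisfies detailed balance. Let $\sigma_{opt}=\eta_0,\eta_1,\dots,\eta_n$ be the path to another singleton. Multiplying the balance equations along this path gives
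$$\frac{\pi(\eta_0)}{\pi(\eta_n)}=\frac{P(\eta_n,\eta_{n-1})}{P(\eta_0,\eta_1)}\prod_{i=1}^{n-1}\frac{P(\eta_i,\eta_{i-1})}{P(\eta_i,\eta_{i+1})}.\tag{4}$$
Every numerator is the probability of a correct selection, and every denominator that of a wrong one. Thus the first factor exceeds one and the others are at least one. Visit frequencies tend to $\pi$ with probability one, and the theorem follows. □

From now on we use the normal model of Ólafsson (1999).

**Assumption 1** *All observations are independent, and those from a region $\eta$ are normal with mean $\mu_\eta$ and variance $v_\eta^2>0$.*

**Assumption 2** *In every state, the mean of the correct region is at least $\epsilon$ below the mean of each other competing region.*

Ólafsson states the indifference zone for $f$, but his proof applies it to the regional means, as in Assumption 2. His condition implies ours when $\mu_\eta=\min_\eta f$. By a *problem* we mean a function $f$, a tree, and parameters $(\mu_\eta,v_\eta)$ satisfying both assumptions.

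Consider one iteration, and give the correct region the index $0$. Put
$$a_j=hv_j/\epsilon,\qquad m_j=h(\mu_j-\mu_0)/\epsilon,\qquad W_j=v_j/S_j.$$
The first-stage mean is independent of $S_j$. Hence, as in Stein (1945), the error $U_j=h(\mu_j-\bar X_j)/\epsilon$ can be written as
$$U_j=R_jZ_j,\qquad R_j=\frac{a_j}{\sqrt{\max\{\nu+2,\lceil a_j^2/W_j^2\rceil\}}}\le W_j,\tag{5}$$
where all the $W_j$ and $Z_j$ are independent copies of $W$ and $Z$. The region with the largest *score* $U_j-m_j$ is selected, and Assumption 2 says that $m_j\ge h$ for $j\ge1$.

Call a list $(a_0,\dots,a_M;m_1,\dots,m_M)$ of positive numbers a *configuration*, and let $p_j$ be the probability that score $j$ is largest. The configuration is *misleading* if $p_j>p_0$ for some $j$. Define
$$h_c=\sup\Big\{\min_{j\ge1}m_j:\ \text{the configuration is misleading}\Big\}.$$
This number depends only on $M$ and $n_0$. Finally, let $c$ and $\bar h$ be the unique positive solutions of
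$$T(c)^M=\frac1{M+1},\qquad P^*(\bar h)+\rho(\bar h)=1.\tag{6}$$

**Theorem 2** *Let $M\ge2$ and $n_0\ge2$.*

*(a) If $h\ge h_c$, then Algorithm NP/Rinott converges on every problem.*

*(b) If $h<h_c$, then there is a problem on which, with probability one, $\hat\sigma_{opt}(k)\ne\sigma_{opt}$ for all large $k$. It can be chosen on a complete $M$-ary tree with $\mu_\eta=\min_\eta f$.*

*(c) The critical value satisfies $c\le h_c\le\bar h$.*

**Proof:** (a) No configuration with all $m_j\ge h$ is misleading. Otherwise, by continuity, it would stay misleading after a small increase of every $m_j$, contradicting the definition of $h_c$. States with fewer than $M+1$ competing regions are covered by letting the missing $m_j$ tend to infinity. In a singleton state the correct region wins with probability $P[U_1-U_0<m_1]>1/2$, because $U_1-U_0$ has a positive symmetric density. Every competing region has a positive chance of selection, so the chain is irreducible and Theorem 1 applies.

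(b) Take a configuration with all $m_j>h$ and, after relabeling, $p_1>p_0$. Lowering $m_1$ to $h$ preserves this inequality. Put $\delta_j=\epsilon m_j/h$ and $s_j=\epsilon a_j/h$.

In the complete $M$-ary tree of depth $d$, choose points $\theta_{opt}$ and $\theta'$ in different subregions of the root. Let $\sigma_i$ and $\xi_i$ be the regions of depth $i$ that contain them. For $1\le i<d$, label the subregions of $\sigma_i$ other than $\sigma_{i+1}$ by $2,\dots,M$, and do the same for $\xi_i$.

Set $f(\theta_{opt})=0$, set $f=\delta_j$ on each subregion labeled $j$, and set $f=\epsilon$ elsewhere. Let $\mu_\eta=\min_\eta f$, so that Assumption 2 holds. Let $v_\eta=s_0$ if $\theta_{opt}\in\eta$, let $v_\eta=s_j$ if $\eta$ is a subregion labeled $j$, and let $v_\eta=s_1$ otherwise.

In each state $\sigma_i$ or $\xi_i$ with $1\le i<d$, the competing regions form the chosen configuration. The region with index $1$ is the one containing $\theta'$. Thus (4) gives
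$$\pi(\sigma_{opt})/\pi(\{\theta'\})=C\,(p_0/p_1)^{2d-2},$$
where $C$ comes from the root and the two singletons and does not depend on $d$. For large $d$ the ratio is less than one, and $\{\theta'\}$ eventually stays ahead of $\sigma_{opt}$ in visits.

(c) Take $m_1=\dots=m_M=m<c$ and $a_1=\dots=a_M=a$. As $a_0\to0$ and $a\to\infty$, equation (5) gives $U_0\to0$ and $U_j\to W_jZ_j$ for $j\ge1$. Hence $p_0\to T(m)^M<1/(M+1)$. By symmetry $p_1=(1-p_0)/M$, so the configuration is eventually misleading. This shows that $h_c\ge c$.

Now suppose that all $m_j\ge\bar h$. Given $W_0$, region $0$ beats region $j$ with probability at least $\kappa_{\bar h}(W_0)$, by (5). Therefore $p_j\le1-\rho(\bar h)$. Given also $Z_0$, these $M$ events are independent, with probabilities increasing in $Z_0$. Chebyshev's association inequality now gives Rinott's bound $p_0\ge P^*(\bar h)$. By (6), $p_0\ge p_j$, and so $h_c\le\bar h$. □

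We next show that the lower bound is exact when $M$ and $n_0$ are large enough. Inequality (5) makes the tail probabilities of $U_j$ smaller than those of $T$, but we need a comparison of densities. This is more delicate, since extra observations can raise the density at a given point.

**Lemma 1** *If $n_0\ge10$, then for every $a_j>0$ the density of $U_j$ is at most $t(x)$ at each $x\ge1.55$.*

**Proof:** Drop the index $j$, and note that $x^2>2.4$. Put
$$K=\nu+2,\qquad \alpha=\nu/2\ge4.5,\qquad \lambda=x^2/(2a^2),\qquad \beta=\nu\lambda/x^2.$$
The variable $Q=a^2/W^2$ has density $\varphi(y)\propto y^{\alpha-1}e^{-\beta y}$. Let $J=\max\{K,\lceil Q\rceil\}$ and $g(y)=\sqrt y\,e^{-\lambda y}$. The densities of $U=aZ/\sqrt J$ and $WZ=aZ/\sqrt Q$ at $x$ are the same multiple of $Eg(J)$ and $Eg(Q)$. We must therefore show that $Eg(J)\le Eg(Q)$. The function $g$ increases up to $y_0=1/(2\lambda)$ and then decreases. Let $\tau=\lambda K$.

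*Case 1: $\tau\ge1$.* Here $y_0<K$, so $g(J)\le g(Q)$ when $Q>K$. Now condition on $Q\le K$. Then $J=K$, and $s=Q/K$ has density proportional to $s^{\alpha-1}e^{-bs}$ on $(0,1)$, with $b=2\alpha\tau/x^2$. Integrating the derivative of $(1-s)s^{\alpha-1}e^{-bs}$ gives
$$(\alpha-1)E[(1-s)/s]=1+bE[1-s].$$
Also $E[1-s]\ge1/(\alpha+1)$, which is its value at $b=0$. Since $-\ln s\le\frac12(1-s)(1+1/s)$,
$$E[-\ln s]\le\frac{2\alpha+b}{2(\alpha-1)}E[1-s]\le\frac97\Big(1+\frac{\tau}{2.4}\Big)E[1-s]\le2\tau E[1-s].$$
Thus $\ln(g(Q)/g(K))=\frac12\ln s+\tau(1-s)$ has nonnegative conditional mean. Jensen's inequality gives $E[g(Q)\mid Q\le K]\ge g(K)$, as required.

*Case 2: $\tau<1$.* Here $y_0>K/2$ and $\lambda+\beta<(1+\nu/2.4)/K<1/2$. Write
$$Eg(J)-Eg(Q)=\int_0^\infty g'(y)w(y)\,dy,\qquad w(y)=P[Q<y\le J].$$
For $y\le K$ we have $w(y)=P[Q<y]$, so that
$$\frac{w(y)}{\varphi(y)}=y\int_0^1s^{\alpha-1}e^{\beta y(1-s)}\,ds.\tag{7}$$
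For $y\in(k,k+1]$ with integer $k\ge K$, we have $w(y)=P[k<Q<y]$.

First let $y<y_0$, so that $\beta y\le\alpha/2.4$. If $y\le K$, then (7) and $e^{1-s}\le1/s$ give
$$\frac{w(y)}{\varphi(y)}\le\frac{K}{\alpha-\alpha/2.4}\le\frac{22}{9}\cdot\frac{12}{7}<4.2.$$
If $y>K$, then $w(y)/\varphi(y)\le e^\beta<2$. Hence $(g')^+w\le4.2\,(g')^+\varphi$ everywhere.

For the negative part $(g')^-$, note that (7) gives $w(y)/\varphi(y)\ge y/\alpha>1$ on $(y_0,K]$. On $[K,\infty)$ we have $(\ln\varphi)'<1/2$, and therefore
$$w(k+s)\ge\varphi(k+s)\,\omega(s),\qquad \omega(s)=\int_0^se^{-r/2}\,dr,\qquad 0<s\le1.$$
Put $D=(g')^-\varphi$. The function
$$D(y)e^{y/2}\propto(\lambda y-\tfrac12)^+\,y^{\alpha-3/2}e^{(1/2-\lambda-\beta)y}$$
is nondecreasing. Chebyshev's association inequality, with weight $\omega'(s)=e^{-s/2}$, thus yields
$$\int_0^1\omega(s)D(k+s)\,ds\ge\frac{\omega(1)}2\int_0^1D(k+s)\,ds.$$
Since $\omega(1)/2=1-e^{-1/2}>0.39$, we obtain
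$$\int g'w\le4.2\int(g')^+\varphi-0.39\int(g')^-\varphi.$$

After the substitution $\Gamma=2\lambda y$, the right side is a positive multiple of
$$4.2\,E(1-\Gamma)^+-0.39\,E(\Gamma-1)^+=3.81\,E(1-\Gamma)^+-0.39\,(E\Gamma-1).\tag{8}$$
Here $\Gamma$ is a gamma variable with shape $(\nu-1)/2\ge4$ and mean $(\nu-1)/(1+\nu/x^2)\ge32/19$.

The quantity $E(1-\Gamma)^+$ decreases in the mean at fixed shape. It also decreases in the shape at fixed mean. This follows from Jensen's inequality, because a standard gamma process satisfies $E[G_r/r\mid G_{r'}]=G_{r'}/r'$ for $r<r'$. So $E(1-\Gamma)^+$ is at most its value for shape $4$ and rate $z=19/8$, namely
$$z^{-1}\big[z-4+e^{-z}(4+3z+z^2+z^3/6)\big]<0.06.$$
Therefore (8) is less than $3.81\cdot0.06-0.39\cdot13/19<0$. □

We can now state the main convergence theorem.

**Theorem 3** *Let $M\ge100$ and $n_0\ge10$. Algorithm NP/Rinott converges on every problem satisfying Assumptions 1 and 2 if and only if*
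$$T(h)^M\ge\frac1{M+1}.\tag{9}$$

**Proof:** By Theorem 2 and relabeling, it suffices to prove $p_0>p_1$ for every configuration with all $m_j\ge c$. Write
$$\bar T=1-T,\qquad \Lambda=-M\ln T,\qquad \ell=\Lambda(c)=\ln(M+1).$$
Then $\ell>4.6$ and $\ell/M<0.0462$. Jensen's inequality gives $T\le\Phi$ on $[0,\infty)$. Since $T(c)>e^{-0.0462}>\Phi(1.68)$, we have $c>1.68$ and $c^2>2.8$.

*(i) Two properties of $T$.* From $t'(x)/t(x)=-(\nu+1)x/(\nu+x^2)$ we get, for $x\ge0$,
$$x\bar T(x)\le\int_x^\infty y\,t(y)\,dy=\frac{\nu+x^2}{\nu-1}\,t(x).\tag{10}$$
Together with $-T\ln T\le\bar T$ and $T\ge1/2$, this gives
$$\frac{\Lambda\Lambda''}{(\Lambda')^2}=-\ln T+(-T\ln T)\frac{-t'}{t^2}\le\ln2+\frac{\nu+1}{\nu-1}<2.$$
Hence $1/\Lambda$ is convex on $[0,\infty)$.

*(ii) Reduction to one variable.* Add $c$ to all scores. Region $0$ now has score $c+U_0$. For $j\ge1$, let $F_j$ be the distribution function of the score $U_j-(m_j-c)$. By (5) we have $F_j\ge T$ on $[0,\infty)$, and by Lemma 1 we have $F_j'\le t$ on $[1.55,\infty)$. Thus $F_j'/F_j\le t/T$ on the latter interval, and
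$$F_j(z)/F_j(y)\le T(z)/T(y),\qquad 1.55\le y\le z.\tag{11}$$
Put $G=F_2\cdots F_M$ and $H=F_1G$. For $y\ge1.55$ it follows that
$$\int_y^\infty G\,dF_1=\int_y^\infty H\,\frac{F_1'}{F_1}\,dz\le H(y)\gamma(y),\qquad \gamma(y)=\frac{e^{\Lambda(y)}-1}{M}.\tag{12}$$

Given that region $0$ has score $y$, its probability of winning minus that of region $1$ is $\psi(y)=H(y)-\int_y^\infty G\,dF_1$. By (5), the density $\varphi_0$ of $U_0$ is symmetric, positive, and decreasing on $[0,\infty)$. Hence
$$p_0-p_1=\int_0^\infty\Psi(u)\varphi_0(u)\,du,\qquad \Psi(u)=\psi(c+u)+\psi(c-u).\tag{13}$$
Bounding $G$ by $G(c+u)$ on $[c-u,c+u]$ gives
$$\Psi(u)\ge G(c+u)F_1(c-u)+H(c-u)-2\int_{c+u}^\infty G\,dF_1.$$
In particular, for all $u\ge0$,
$$\Psi(u)\ge-2\bar T(c+u),\tag{14}$$
and, by (12),
$$\frac{\Psi(u)}{H(c+u)}\ge\frac{F_1(c-u)}{F_1(c+u)}+\frac{H(c-u)}{H(c+u)}-2\gamma(c+u).\tag{15}$$

*(iii) $\Psi$ is nonnegative on $[0,c]$.* Let $A=\ell-\Lambda(c+u)$ and $B=\Lambda(c-u)-\ell$, both nonnegative. Then
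$$\gamma(c+u)=e^{-A}-(1-e^{-A})/M.$$
Convexity of $1/\Lambda$ gives $1/(\ell-A)+1/(\ell+B)\ge2/\ell$. For $A<\ell/2$ this rearranges to
$$B\le A+\frac{2A^2}{\ell-2A}.\tag{16}$$

Suppose first that $A\le0.8$. Then $B\le A+\frac23A^2<1.3$, so
$$T(c-u)=e^{-(\ell+B)/M}>e^{-0.06}>\Phi(1.55).$$
Thus $c-u>1.55$, and (11) applies with $y=c-u$. With $S=2A+\frac23A^2\ge A+B$, the right side of (15) is at least
$$e^{-S/M}+e^{-S}-2e^{-A}+2(1-e^{-A})/M.$$
We now use $e^{-S/M}\ge1-S/M$, $e^{-S}\ge e^{-2A}(1-\frac23A^2)$ and $2(1-e^{-A})\ge2A-A^2$. Since also $1-e^{-A}\ge Ae^{-A}$, the last display is at least
$$(1-e^{-A})^2-\tfrac23A^2e^{-2A}-\frac{5A^2}{3M}\ \ge\ \frac{A^2}{3}\Big(e^{-1.6}-\frac5M\Big)\ \ge\ 0.$$

Suppose next that $A>0.8$. The right side of (15) is at least $T(c-u)-2e^{-A}$. If $A\le1.4$, then (16) gives $B<3.6$, so $T(c-u)>e^{-0.0822}>2e^{-0.8}$. If $A>1.4$, then $T(c-u)\ge1/2>2e^{-1.4}$. In both cases $\Psi(u)\ge0$.

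*(iv) The range $u>c$.* By (10) and $\nu\ge9$,
$$-\frac{d\ln\bar T(x)}{d\ln x}\ge\frac{8x^2}{9+x^2}.$$
Because $c^2>2.8$, the right side exceeds $1.8$ for $x\ge c$, exceeds $3$ for $x\ge3c/2$, and exceeds $4$ for $x\ge2c$. With $q=\bar T(c)\le\ell/M$, we obtain
$$\bar T(3c/2)\le\frac q2,\qquad \bar T(2c)\le\frac{27q}{128},\qquad 2\int_{2c}^\infty\bar T\le\frac{4c}3\,\bar T(2c)\le\frac{9c\ell}{32M}.\tag{17}$$

The first bound implies $T(3c/2)^2\ge T(c)$. For $c/2\le u\le c$ we therefore have $H(c+u)\ge(M+1)^{-1/2}$ and $\gamma(c+u)\le\sqrt{M+1}/M<1/4$. On this interval (15) gives
$$\Psi(u)\ge H(c+u)\Big(\frac12-2\gamma(c+u)\Big)\ge\frac1{2\sqrt{M+1}}-\frac2M.$$
Combining this with (13), (14), (17), part (iii) and the monotonicity of $\varphi_0$, we find
$$p_0-p_1\ge\varphi_0(c)\Big[\int_0^c\Psi-2\int_{2c}^\infty\bar T\Big]\ge\frac{c\,\varphi_0(c)}{4M}\Big[\frac{M}{\sqrt{M+1}}-4-\frac98\ln(M+1)\Big].$$
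The last bracket exceeds $0.7$ at $M=100$ and increases with $M$ from there. Thus $p_0>p_1$. □

It remains to express these results in terms of the selection probability. Let $q_M\in(0,1/2)$ solve $(1-q_M)^M=q_M$.

**Theorem 4** *Let Assumptions 1 and 2 hold, and let $h$ solve $P^*(h)=P^*$.*

*(a) For all $M,n_0\ge2$, Algorithm NP/Rinott converges if $P^*\ge2/5$. If $h$ instead solves $\rho(h)^M=P^*$, it converges if $P^*\ge q_M$.*

*(b) For $M\ge100$ and $n_0\ge10$, it converges if $P^*\ge1/(M+1)$, under either calibration.*

*(c) For fixed $n_0\ge10$, the smallest value of $P^*$ that guarantees convergence on every problem is $(1+o(1))/M$ as $M\to\infty$.*

**Proof:** (a) For $1/2\le\kappa\le1$ we have $\kappa^M\le\kappa^2\le(3\kappa-1)/2$. Hence $\rho(h)\ge(2P^*(h)+1)/3$, and $P^*(h)\ge2/5$ implies $P^*(h)+\rho(h)\ge1$. Under the other calibration, $\rho(h)\ge1-q_M$, and Jensen's inequality gives $P^*(h)\ge\rho(h)^M\ge q_M$. In both cases $h\ge\bar h$, so Theorem 2 applies.

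(b) Since $\kappa_h(w)\le T(h)$, we have $\rho(h)^M\le P^*(h)\le T(h)^M$. Thus (9) holds.

(c) By Theorem 3 the smallest value is $P^*(c)$, and
$$(M+1)P^*(c)=E\big[(\kappa_c(W)/T(c))^M\big].$$
For fixed $\nu$, the tail $\bar T(x)$ is of order $x^{-\nu}$ and $t(x)$ is of order $x^{-\nu-1}$. Since $M\bar T(c)\sim\ln M$, the constant $c$ is of order $(M/\ln M)^{1/\nu}$. For fixed $w$ we have $\kappa_c(w)=E\,T(c+wZ)$, and hence
$$0\le T(c)-\kappa_c(w)\le T(c)-T(c-\sqrt c)+\Phi(-\sqrt c/w)=o(1/M).$$
The integrand above is at most one and tends to one, so bounded convergence completes the proof. □

Table 1 shows the resulting guarantees. The earlier requirement is $0.5$ in every column.

**Table 1: Sufficient values of $P^*$ under the calibration $\rho(h)^M=P^*$, rounded up. The last column requires $n_0\ge10$.**

| $M$ | 2 | 3 | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|---|
| $P^*$ | 0.382 | 0.318 | 0.246 | 0.165 | 0.107 | 0.057 | 0.010 |

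The bound $q_M$ has a counterpart without normality. Suppose that the chain is irreducible, the regional estimates are independent, and the correct region strictly beats each single rival with probability at least $1-q_M$. The association inequality gives $p_0\ge(1-q_M)^M=q_M\ge p_j$, so Theorem 1 yields convergence.

Finally, the threshold arises because the errors (5) have different distributions in different regions. Dudewicz and Dalal (1975) equalize them by using a weighted mean $\sum_i b_{ij}X_{ij}$ of the observations $X_{ij}$. The weights depend only on $S_j^2$ and satisfy
$$b_{1j}=\dots=b_{n_0j},\qquad \sum_ib_{ij}=1,\qquad S_j^2\sum_ib_{ij}^2=\epsilon^2/h^2.$$
The sample size (2) ensures that such weights exist. Combining them with a standard symmetry argument (see, for example, Yang and Zhang 2026) removes the threshold.

**Theorem 5** *Let Assumption 1 hold, and suppose that the correct region has the strictly smallest mean in every state. If Step 3 uses the weighted means, then the algorithm converges for all $M,n_0\ge2$ and all $h,\epsilon>0$.*

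**Proof:** Given $S_j$, the weighted mean is normal with mean $\mu_j$ and standard deviation $\epsilon W_j/h$. The errors are therefore independent and identically distributed, with a positive density. Exchanging $\mu_0$ and $\mu_j$ raises the mean of region $0$ and lowers that of region $j$, so it cannot increase the probability that region $0$ is selected. By symmetry, that probability is $p_j$ after the exchange. Hence $p_0\ge p_j$. With two competing regions, $p_0>1/2$ as in the proof of Theorem 2(a). The chain is irreducible, so Theorem 1 applies. □

## 4 SUMMARY

Under normality and an indifference zone, Algorithm NP/Rinott converges on every problem exactly when $h$ reaches a critical value. For $M\ge100$ and $n_0\ge10$ this value is the $(M+1)^{-1/M}$ quantile of Student's distribution, and $P^*=1/(M+1)$ suffices. For all $M,n_0\ge2$, it is enough to take $P^*=2/5$.

Several questions remain open. For $M<100$ or $n_0<10$ we have only bounded the critical value. Normality of the regional observations is an idealization, as in the earlier work, and our necessity results are statements about that model. Lastly, a smaller $h$ makes each iteration cheaper but may increase the number of iterations, and we make no claim about total simulation effort.
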